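# Min-max rescaling in GLISp-r: nearly tight bounds on the augmented sample set for Gaussian surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate-based optimization methods weigh a surrogate model against an exploration term, so the two must be put on a common scale. The preference-based algorithm GLISp-r estimates the range of its Radial Basis Function surrogate from the $N$ samples and from $m$ auxiliary points, which are chosen without looking at the weights of the surrogate. We determine how accurate any such estimate can be for Gaussian surrogates with a fixed shape parameter, on a cube of fixed dimension $n\ge2$. For $2N+2\le m\le N^n$, in the worst case over samples and weights, the best auxiliary points underestimate the range by the factor $(N^n/m)^{1/(2n-2)}$, up to logarithmic terms. To guarantee any fixed factor greater than one, $\Theta(N^n)$ points are necessary and sufficient. The surrogates in the lower bound are optimal solutions of the unregularized fitting problem. The upper bound rests on a property of sums of $N$ real exponentials in several variables: on interior cubes of side about $1/R$, their effective dimension is at most $N/R$ up to logarithmic terms, whatever the number of variables.

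## 1 Introduction

*Preference-based optimization* looks for the calibration of a decision vector that a human Decision-Maker (DM) likes best, using only pairwise comparisons. The algorithm GLISp [1] fits a Radial Basis Function (RBF) surrogate to the answers. It then selects the next sample by minimizing a combination of this surrogate and an exploration function.

The combination is meaningful only if its two terms have comparable ranges. In black-box optimization, MSRS [2] normalizes them on a random set of points. Previtali, Mazzoleni, Ferramosca and Previdi [3] normalize them on an *augmented sample set*, which contains the samples and a few auxiliary points derived from them. This *min-max rescaling* gives their algorithm, GLISp-r, its name. The auxiliary points are chosen heuristically, and [3] notes that adding more can only help. We ask how far the strategy can be taken: how well can the best $m$ auxiliary points rescale every surrogate built on $N$ given samples?

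In approximation theory, this is a problem of discretizing the uniform norm; see the survey [4]. For a general $N$-dimensional space, a constant factor can require exponentially many points [5]. Krieg, Pozharska, Ullrich and Ullrich [6] showed that $2N$ points always give a factor $O(\sqrt N)$, and that polynomially many points do not improve this exponent in general. Better results need structure. Polynomials are handled by Chebyshev grids [7]. For hyperbolic-cross trigonometric polynomials, superlinear lower bounds are due to Kashin and Temlyakov (see [4]), and recent upper bounds to Dai and Prymak [8]. For RBF spaces with arbitrary centers, we know of no earlier superlinear lower bound, and of no upper bound between that of [6] and a full grid.

We work on $[-1,1]^n$, with $n\ge2$ and the shape parameter fixed. Let $\gamma(N,m)$ be the smallest factor that $m$ auxiliary points can guarantee for Gaussian surrogates, in the worst case over samples and weights. In this work, we:

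1. Prove that, for $2N+2\le m\le N^n$,
$$c\,\frac{T}{\log^2(2T)}\le\gamma(N,m)\le C\,T(\log N)^{n+1},\qquad T=\Big(\frac{N^n}{m}\Big)^{\frac1{2n-2}};\tag{1}$$
2. Show that any fixed factor greater than one takes $\Theta(N^n)$ points. The same holds for the inverse quadratic RBF used in the experiments of [3], if the guarantee must cover arbitrarily small shape parameters;
3. Bound the local dimension of real exponential sums in several variables. This is the main tool for the upper bound in (1).

The paper is organized as follows. Section 2 defines the rescaling error, and Section 3 proves the lower bounds. Section 4 studies exponential sums. Section 5 uses them to obtain nearly optimal augmented sample sets, and Section 6 concludes. Two proofs are deferred to Appendix A.

## 2 Problem formulation

As in [3], the decision variables are scaled so that $\Omega=[-1,1]^n$. We take $n\ge2$. Given $N\ge2$ distinct samples $\mathcal X=\{x_1,\dots,x_N\}\subset\Omega$, the *surrogate model* is
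$$h(x)=\sum_{j=1}^N\beta_j\,\varphi(\epsilon\|x-x_j\|),\qquad\beta\in\mathbb R^N.$$
We write $V(\mathcal X)$ for the space of these functions. Unless stated otherwise, $\varphi(t)=e^{-t^2}$ and $\epsilon>0$ is fixed.

The weights are found as in [1, 3]. A strict preference for $x_j$ over $x_l$ imposes $h(x_j)-h(x_l)\le-\sigma$, and indifference imposes $|h(x_j)-h(x_l)|\le\sigma$, where $\sigma>0$. Each constraint has a nonnegative slack. One minimizes $\frac\lambda2\|\beta\|^2$ plus a positively weighted sum of the slacks, where $\lambda\ge0$. We call this the *fitting problem*.

For a set $Y$, let $\Delta(h;Y)=\sup_Yh-\inf_Yh$ and $\|h\|_Y=\sup_Y|h|$. GLISp-r forms $\mathcal X_{aug}=\mathcal X\cup Y$, where $Y$ is computed from $\mathcal X$ alone, and minimizes
$$\delta\,\frac{h(x)-\min_{\mathcal X_{aug}}h}{\Delta(h;\mathcal X_{aug})}+(1-\delta)\,\bar z(x).\tag{2}$$
Here $\bar z$ is the rescaled exploration function and $\delta\in[0,1]$. The fraction in (2) is meant to have a range of length one on $\Omega$. Its actual length is $\Delta(h;\Omega)/\Delta(h;\mathcal X_{aug})$.

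**Definition 1** (Rescaling error)**.** We set
$$\gamma(\mathcal X,Y)=\sup_{0\ne h\in V(\mathcal X)}\frac{\Delta(h;\Omega)}{\Delta(h;\mathcal X\cup Y)},\qquad \gamma(N,m)=\sup_{|\mathcal X|=N}\ \inf_{Y\subset\Omega,\ |Y|\le m}\gamma(\mathcal X,Y).$$

**Remark 1.** If the fraction in (2) has a range of length $\gamma$, then (2) has the same minimizers as an exactly rescaled surrogate with weight $\gamma\delta/(\gamma\delta+1-\delta)$. A large error therefore moves every fixed $\delta>0$ towards pure exploitation.

For a finite set $A\subset\mathbb R^n$, let $E(A)$ be the span of the functions $e^{a\cdot x}$, $a\in A$. Expanding the squares gives
$$V(\mathcal X)=e^{-\epsilon^2\|x\|^2}E(2\epsilon^2\mathcal X).\tag{3}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $n$ and on $\epsilon$, or on the bound $B$ for the exponents. We use the following result.

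**Proposition 1** ([6, Theorem 12])**.** *Let $W$ be a $D$-dimensional space of bounded functions on a set $P$. There is $Y\subset P$, with $|Y|\le2D$, such that $\|w\|_P\le58\sqrt D\,\|w\|_Y$ for all $w\in W$.*

## 3 Lower bounds on the rescaling error

### 3.1 The augmented sample set of GLISp-r

Algorithm 1 of [3] adds the corners $\pm(1,\dots,1)$, together with the midpoints between these corners and cluster centroids of $\mathcal X$. Its error is already unbounded for two samples.

**Proposition 2.** *Let $\varphi$ be Gaussian or inverse quadratic, and let $\lambda>0$. Let $\mathcal X=\{\pm tv\}$, where $0<t<1$ and $v=(1,-1,0,\dots,0)/\sqrt2$. If the DM strictly prefers one sample, then the fitted surrogate $h$ and the set $\mathcal X_{aug}$ of [3] satisfy $\Delta(h;\Omega)\ge(c/t)\,\Delta(h;\mathcal X_{aug})$.*

*Proof.* The only constraint involves $\beta$ through $\beta_1-\beta_2$, so the optimum has $\beta_2=-\beta_1\ne0$. By the mean value theorem, $|h(x)|$ lies between two constant multiples of $|\beta_1|\,t\,|v\cdot x|$ on $\Omega$. The set $\mathcal X_{aug}$ lies in the convex hull of $\mathcal X$ and the two corners, where $|v\cdot x|\le t$. Hence $\Delta(h;\mathcal X_{aug})\le C|\beta_1|t^2$, whereas $\Delta(h;\Omega)\ge c|\beta_1|t$. ∎

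### 3.2 Arbitrary augmented sample sets

To defeat every choice of $Y$, we place the samples on $k$ lines. Each line produces ridge functions, and these add up to a narrow peak at any prescribed point.

Let $s$ be the norm of a standard Gaussian vector in $\mathbb R^n$, and let $\psi(t)=\mathbb E\cos(st)$. Then $|\psi|\le1$ and
$$\int\psi(\theta\cdot y)\,d\theta=e^{-\|y\|^2/2},\qquad|\psi(t)|+|\psi'(t)|\le\frac C{1+|t|},\tag{4}$$
where $d\theta$ is the uniform probability measure on the unit sphere. The identity is the Gaussian characteristic function, and the bound follows from one integration by parts. We discretize (4) by stratified sampling, a device used for ridge sums by Bourgain and Lindenstrauss [9].

**Lemma 1.** *For every $k\ge2$ there are unit vectors $\theta_1,\dots,\theta_k$ such that*
$$\sup_{y\in\mathbb R^n}\Big|\frac1k\sum_{l=1}^k\psi(\theta_l\cdot y)-e^{-\|y\|^2/2}\Big|\le C\,k^{-\frac n{2n-2}}\log k.$$

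*Proof.* Put $\rho=k^{1/(n-1)}$. The sphere has a partition into $k$ cells of equal measure and of diameter at most $C/\rho$ [10]. Choose $\theta_l$ uniformly in the $l$-th cell, independently.

Fix $y$ and let $r=\|y\|$. We have $\int(1+|\theta\cdot y|)^{-2}d\theta\le C/(1+r)$. If $r\ge\rho$, then (4) shows that the variances of the $\psi(\theta_l\cdot y)$ sum to at most $Ck/\rho$. If $r\le\rho$, then $\theta\cdot y$ varies by at most $Cr/\rho$ on a cell. The oscillation of $\psi(\theta\cdot y)$ on that cell is then at most $C(r/\rho)(1+|\theta\cdot y|)^{-1}$, for any $\theta$ in the cell. So the variances sum to at most $Ck(r/\rho)^2/(1+r)\le Ck/\rho$ in this case too.

By Bernstein's inequality, the error at $y$ is at most
$$C\Big(\sqrt{\frac{\log k}{k\rho}}+\frac{\log k}k\Big)\le C\,k^{-\frac n{2n-2}}\log k,$$
except with probability at most any prescribed negative power of $k$. The error is $C$-Lipschitz in $y$. Thus, for any fixed $b$, a union bound over a $k^{-1}$-net proves the claim on $\|y\|\le k^b$ with probability at least $3/4$.

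It remains to treat large $y$. For $n$ independent uniform directions, $\mathbb P(|\det|\le u)\le Cu^{1/n}$, because $|\det|$ is the product of the distances of each vector from the span of the previous ones. Any $n$ of our directions have joint density at most $k^n$ with respect to that law. Hence, with probability at least $3/4$, all $n$-tuples have $|\det|\ge k^{-b'}$, for a suitable constant $b'$.

Choose $b$ large in terms of $b'$. By Cramer's rule, if $\|y\|>k^b$ then at most $n-1$ indices satisfy $|\theta_l\cdot y|\le k$. By (4), the error at such $y$ is at most $C/k$. ∎

**Theorem 1** (Lower bound)**.** *Let $N\le m\le N^n$, and let $T$ be as in (1). There is a set $\mathcal X$ of $N$ samples such that every $Y\subset\Omega$ with $|Y|\le m$ satisfies $\gamma(\mathcal X,Y)\ge c\,T/\log^2(2T)$.*

*Proof.* Put $\tau=Nm^{-1/n}=T^{(2n-2)/n}$. Since $\gamma(\mathcal X,Y)\ge1$, we may assume that $\tau$ exceeds any given constant. For small constants $c_1,c_2$, with $c_2$ chosen first, set
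$$k=\Big\lfloor\frac{c_1\tau}{\log\tau}\Big\rfloor,\qquad q=\Big\lfloor\frac Nk\Big\rfloor\ge\frac{m^{1/n}\log k}{2c_1},\qquad d=\frac{c_2\,q}{\sqrt{\log k}}.$$
Take the directions of Lemma 1. Let $\mathcal X$ contain the points $(j/q)\theta_l$, for $j\le q$ and $l\le k$, and complete it arbitrarily to $N$ points.

Let $B=2\epsilon^2$ and $a_j=Bj/q$. Fix $|t|\le\sqrt n$ and interpolate $\zeta\mapsto e^{\zeta t}$ at $a_1,\dots,a_q$. By the Hermite–Genocchi formula, the error at $\zeta=isd$ is at most
$$e^{B\sqrt n}\,\frac{\big(\sqrt n\,(sd+B)\big)^q}{q!}.\tag{5}$$
Choose $s_0=C\sqrt{\log k}$ so that $\mathbb P(s>s_0)\le1/k$. For $s\le s_0$ and small $c_2$, the bound (5) is at most $Ce^{-q}\le C/k$.

Now $\psi(d(t-t_0))=\operatorname{Re}\mathbb E[e^{-isdt_0}e^{isdt}]$. Hence, for every $t_0$, this function of $t$ is within $C/k$ of a real combination of the $e^{a_jt}$ on $|t|\le\sqrt n$. Apply this with $t=\theta_l\cdot x$ and $t_0=\theta_l\cdot x_0$, and average over $l$. By Lemma 1, for every $x_0\in\Omega$ there is a real $u\in E(2\epsilon^2\mathcal X)$ with
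$$\big|u(x)-e^{-d^2\|x-x_0\|^2/2}\big|\le\eta:=Ck^{-\frac n{2n-2}}\log k,\qquad x\in\Omega.\tag{6}$$

Given $Y$, the set $\mathcal X\cup Y$ has at most $2m$ points. By comparing volumes, some $x_0\in\Omega$ is at distance at least $cm^{-1/n}$ from it. For small $c_1$, this distance is at least $\sqrt{2\log k}/d$, so the Gaussian in (6) is at most $1/k\le\eta$ on $\mathcal X\cup Y$.

By (3), $h=e^{-\epsilon^2\|x\|^2}u$ belongs to $V(\mathcal X)$. It satisfies $|h|\le2\eta$ on $\mathcal X\cup Y$ and $h(x_0)\ge e^{-n\epsilon^2}(1-\eta)$. Therefore
$$\gamma(\mathcal X,Y)\ge\frac c\eta\ge\frac{c\,\tau^{n/(2n-2)}}{\log^2\tau}\ge\frac{c\,T}{\log^2(2T)}.\qquad∎$$

**Remark 2.** Suppose that the DM's scoring function is the $h$ just constructed. A large multiple of $h$ satisfies every preference constraint with zero slack, so it is an optimal solution of the fitting problem for $\lambda=0$. The lower bound thus applies even to a surrogate that represents the DM's preferences exactly. Its weights can be very large, and we do not claim that the fitting problem returns it when $\lambda>0$.

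## 4 Local dimension of exponential sums

We now bound the number of degrees of freedom that $E(A)$ has on a small cube. We start with inequalities of Bernstein and Markov type. Such inequalities are classical for exponential sums [11, 12]; Appendix A proves the versions we need.

**Lemma 2.**

(i) *If $A\subset[-B,B]^n$, $|A|\le N$ and $u\in E(A)$, then $\|\nabla u\|\le CN\|u\|_\Omega$ on $[-\frac12,\frac12]^n$.*

(ii) *If $h\in V(\mathcal X)$, then $\|\nabla h\|\le CN^2\Delta(h;\Omega)$ on $\Omega$. Moreover, $(t_1,\dots,t_n)\mapsto h(\cos t_1,\dots,\cos t_n)$ is Lipschitz with constant $CN\Delta(h;\Omega)$.*

These inequalities suggest that $u$ can have frequencies anywhere in a cube of side $N$. Covering that cube takes $(N/R)^n$ cubes of side $R$. The next result shows that about $N/R$ of them, chosen according to $A$, suffice.

For positive integers $J$ and $R$, let $b_1$ be the density of a sum of $JR$ independent uniform variables on $[-1/R,1/R]$. Let $b$ be its $n$-fold tensor product. Then $b$ is supported in $[-J,J]^n$, and
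$$\hat b(\zeta)=\int b(x)e^{-i\zeta\cdot x}dx=\prod_{j=1}^n\Big(\frac{\sin(\zeta_j/R)}{\zeta_j/R}\Big)^{JR}.$$

**Proposition 3** (Frequency localization)**.** *There are constants $\kappa$, $J\ge2$ and $S\ge J$, depending only on $n$, with the following property. Let $A\subset\mathbb R^n$, $|A|\le N$, and let $R$ be a positive integer. There is a union $\mathcal U$ of at most $1+2N/R$ cubes of half-side $3\kappa R$ such that*
$$\Big|\int b(x)u(x)e^{i\xi\cdot x}dx\Big|\le CR^ne^{-R}\|u\|_{[-S,S]^n},\qquad u\in E(A),\ \xi\in\mathbb R^n\setminus\mathcal U.$$

The idea is as follows. A trace bound shows that, near most frequencies, $E(A)$ approximately satisfies an equation of order $R$ in each variable separately. These $n$ equations still have common zeros. The zeros are spurious, because the exponents are real, and a determinant removes them. This determinant is the kernel of Weil's integral formula, which is also used in effective Bézout identities [13].

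*Proof.* Let $L=\kappa R$, where $\kappa$ is an integer that is large in terms of $n$. Write $\mathbb D_t=\{\zeta\in\mathbb C^n:\|\zeta\|_\infty\le tR\}$ and $\zeta^2=\sum_j\zeta_j^2$. Call an entire function $F$ *tame* if
$$|F(\zeta)|\le(2+\|\zeta\|/R)^{KR}\,e^{K\|\operatorname{Im}\zeta\|},\tag{7}$$
with $K$ depending only on $n$ and $\kappa$. Sums, products and, by Cauchy's estimate, derivatives of tame functions are tame. In Steps 1–4, the constants $C$ do not depend on $\kappa$.

*Step 1: the set $\mathcal U$.* Let $\mathbb T=[-\pi,\pi]^n$ with normalized measure, and put $e_k(x)=e^{ik\cdot x}$ and $\omega(x)=e^{-L\|x\|^2/2}$. Let $P$ be the orthogonal projection of $L^2(\mathbb T)$ onto the complex space $\omega E(A)$. Then $\sum_{k\in\mathbb Z^n}\|Pe_k\|^2\le N$. Call $p\in\mathbb Z^n$ *regular* if
$$\|p\|_\infty>3R\qquad\text{and}\qquad\sum_{\|k-p\|_\infty\le L}\|Pe_k\|^2\le R/2.$$
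Among the points that violate the second condition, take a maximal family with mutual $\ell_\infty$-distances greater than $2L$. It has at most $2N/R$ elements. Let $\mathcal U$ be the union of the cubes of half-side $3L$ centered at these points and at the origin.

If $\xi\notin\mathcal U$, then a nearest lattice point $p$ is regular. Fix such $\xi$ and $p$, and put
$$Z=\{ia-p:a\in A\}\subset\mathbb C^n.$$

*Step 2: one equation for each variable.* Let $\Pi$ be the projection onto the span of the $e_k$ with $\|k-p\|_\infty\le L$. The positive operator $\Pi P\Pi$ has trace at most $R/2$. Hence, in the range of $\Pi$, its eigenvectors with eigenvalue at most $1/2$ span a subspace $U$ of codimension at most $R$.

Fix $j\le n$, and let $\mathbf e_j$ be the $j$-th coordinate vector. By counting dimensions, $U$ contains a unit vector $v=\sum_{l=0}^Rv_l\,e_{p+l\mathbf e_j}$. Solve $(I-\Pi P\Pi)v'=v$ in $U$, and put $\mu=(I-P)v'$. Then
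$$\mu\perp\omega E(A),\qquad\Pi\mu=v,\qquad\|\mu\|_{L^2}\le2.$$
The function
$$\tilde F_j(\zeta)=\Big(\frac L{2\pi}\Big)^{n/2}\int_{\mathbb T}\mu(x)\,\omega(x)\,e^{-i(\zeta+p)\cdot x}dx$$
is therefore tame and vanishes on $Z$.

Let $\zeta\in\mathbb D_4$, so that $\|\zeta\|\le L/4$. Extend $\mu$ periodically and integrate over $\mathbb R^n$ instead of $\mathbb T$. This changes the value by at most $CL^{n/2}e^{-2L}$, and gives
$$\sum_{k\in\mathbb Z^n}\mu_{p+k}\,e^{-(\zeta-k)^2/(2L)},$$
where the $\mu_k$ are the Fourier coefficients of $\mu$. For $\|k\|_\infty>L$ we have $\operatorname{Re}(\zeta-k)^2\ge\|k\|^2/2$, so these terms total at most $CL^{n/2}e^{-L/8}$. The other terms are those of $v$. Their sum is $e^{-\zeta^2/(2L)}\phi_j(\zeta_j)$, where
$$\phi_j(t)=\sum_{l=0}^Rv_l\,e^{-l^2/(2L)}e^{lt/L},\qquad|\phi_j(t)|\le e^{2R}\ \text{ for }|t|\le4R.$$

Define $F_j(\zeta)=\tilde F_j(\zeta)\sum_{l=0}^L(\zeta^2/2L)^l/l!$. On $\mathbb D_4$ we have $|\zeta^2|/(2L)\le R$, so the polynomial factor is within $e^R(e/\kappa)^L$ of $e^{\zeta^2/(2L)}$. Thus $F_j$ is tame, vanishes on $Z$ and, for large $\kappa$, satisfies
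$$|F_j(\zeta)-\phi_j(\zeta_j)|\le e^{-L/10},\qquad\zeta\in\mathbb D_4.\tag{8}$$

*Step 3: a contour free of zeros.* We use a Cartan-type estimate. The function $\phi_j$ is a polynomial of degree at most $R$ in $e^{t/L}$, and its coefficients have $\ell_1$-norm at least $e^{-R/2}$. If $y_l$ are the roots of this polynomial, then
$$|\phi_j(t)|\ge e^{-R/2}\prod_l\frac{|e^{t/L}-y_l|}{1+|y_l|}.$$
Let $t_l$ minimize $|e^{t/L}-y_l|$ over the disc $|t|\le3R$. On this disc,
$$|e^{t/L}-y_l|\ge\tfrac12|e^{t/L}-e^{t_l/L}|\ge\frac{|t-t_l|}{4L},\qquad1+|y_l|\le3+|e^{t/L}-y_l|.$$
So the $l$-th factor is at least $\big||t|-|t_l|\big|/(16L)$.

The mean of $\log\big|\rho-|t_l|\big|$ over $\rho\in[2R,3R]$ is at least $\log(R/2e)$. Hence there is $\rho_j\in[2R,3R]$ such that $|\phi_j|\ge e^{-R/2}(32e\kappa)^{-R}\ge2\kappa^{-2R}$ on $|t|=\rho_j$. By (8),
$$|F_j(w)|\ge\kappa^{-2R}\qquad\text{if }w\in\mathbb D_3\text{ and }|w_j|=\rho_j.\tag{9}$$

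*Step 4: removing the common zeros.* Define the matrix $G$ by $G_{jl}(\zeta,w)=\int_0^1\partial_lF_j(\zeta+t(w-\zeta))\,dt$. With $F=(F_1,\dots,F_n)$, we have
$$F(w)-F(\zeta)=G(\zeta,w)(w-\zeta).$$
On the torus $\mathcal C=\{w:|w_j|=\rho_j\text{ for all }j\}$, set
$$H(\zeta)=\frac1{(2\pi i)^n}\int_{\mathcal C}\frac{\det G(\zeta,w)}{F_1(w)\cdots F_n(w)}\,dw.$$
The functions $G_{jl}(\cdot,w)$ are tame uniformly in $w\in\mathcal C$. By (9), $H$ is tame.

We claim that $H$ vanishes on $Z$. Let $z\in Z$. Since $A$ is real and $p$ is regular, some coordinate satisfies $|\operatorname{Re}z_l|>3R$. Since $F(z)=0$, Cramer's rule gives
$$\frac{\det G(z,w)}{F_1(w)\cdots F_n(w)}=\sum_{j=1}^n\frac{(\operatorname{adj}G(z,w))_{lj}}{(w_l-z_l)\prod_{j'\ne j}F_{j'}(w)}.$$
Keep the variables other than $w_j$ on their circles. By (9), the $j$-th term is holomorphic in $w_j$ on the disc $|w_j|\le\rho_j$. Its integral is therefore zero, which proves the claim.

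Next, let $\zeta\in\mathbb D_1$ and $w\in\mathcal C$. By (8) and Cauchy's estimate, the entries of $G(\zeta,w)$ are within $e^{-L/10}$ of those of the diagonal matrix with entries $(\phi_j(w_j)-\phi_j(\zeta_j))/(w_j-\zeta_j)$. Using (8) and (9) in the denominator as well, we obtain
$$\Big|H(\zeta)-\prod_{j=1}^n\big(1-\phi_j(\zeta_j)g_j(\zeta_j)\big)\Big|\le\kappa^{CR}e^{-L/10},\qquad g_j(t)=\frac1{2\pi i}\oint_{|w|=\rho_j}\frac{dw}{(w-t)\phi_j(w)}.$$
The $l$-th Taylor coefficient of $g_j$ is at most $\kappa^{2R}(2R)^{-l}$ in modulus. Its Taylor polynomial $q_j$ of degree $L$ is thus tame, and is within $\kappa^{2R}2^{-L}$ of $g_j$ on $|t|\le R$. Put
$$\Psi(\zeta)=\prod_{j=1}^n\big(1-F_j(\zeta)q_j(\zeta_j)\big)-H(\zeta).$$
We now fix $\kappa$ large enough. Then $\Psi$ is tame and
$$\Psi=1\ \text{ on }Z,\qquad|\Psi|\le\kappa^{CR}e^{-\kappa R/10}\le e^{-R}\ \text{ on }\mathbb D_1.\tag{10}$$

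*Step 5: conclusion.* Let $K$ be the constant in (7) for $\Psi$, and put $\Theta(\zeta)=\hat b(\zeta+p-\xi)\Psi(\zeta)$. For real $\zeta$ with $\|\zeta\|_\infty\le R$, (10) gives $|\Theta|\le e^{-R}$. For all other real $\zeta$, we have $\|\zeta+p-\xi\|_\infty\ge\|\zeta\|_\infty/2>R/2$, and hence
$$|\hat b(\zeta+p-\xi)|\le(2+\|\zeta\|/R)^{-cJR}.$$
Choose $J\ge2$ with $cJ\ge K+n+3$. Then $\|\Theta\|_{L^1(\mathbb R^n)}\le CR^ne^{-R}$.

By the Paley–Wiener–Schwartz theorem [14, Theorem 7.3.1], $\Theta(\zeta)=\int\vartheta(x)e^{-i\zeta\cdot x}dx$, where $\vartheta$ is supported in the ball of radius $S=K+J\sqrt n$. Fourier inversion gives $|\vartheta|\le CR^ne^{-R}$. For $a\in A$, (10) yields
$$\int b(x)e^{a\cdot x}e^{i\xi\cdot x}dx=\hat b(ia-\xi)=\Theta(ia-p)=\int\vartheta(x)e^{a\cdot x}e^{ip\cdot x}dx.$$
By linearity, the outer identity holds with any $u\in E(A)$ in place of $e^{a\cdot x}$. The bound follows. ∎

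**Theorem 2** (Local dimension)**.** *There are $C_0$ and $c_0\in(0,\frac12]$, depending only on $n$ and $B$, with the following property. Let $A\subset[-B,B]^n$ with $|A|\le N$, $N\ge2$, and let $R$ be an integer with $C_0\log N\le R\le N$. There is a real space $W$ of continuous functions on $Q=[-c_0/R,c_0/R]^n$ such that*
$$\dim W\le C\,\frac NR(\log N)^n,\qquad\inf_{w\in W}\|u-w\|_Q\le CN^{-4}\|u\|_\Omega\quad\text{for all real }u\in E(A).$$

*Proof.* Dilate the variables by $2S$ and normalize, so that $|u|\le1$ on $[-2S,2S]^n$. By Lemma 2(i), $u$ is $CN$-Lipschitz on $[-S,S]^n$. Since $b_1\le R/2$ and $|b_1'|\le R^2/4$, the function $g=bu$ is $CN^{n+1}$-Lipschitz on $\mathbb R^n$.

Convolve $g$ with a Gaussian of standard deviation $s=N^{-n-5}$. Up to an error $CN^{-4}$, this shows that $g(x)$ equals
$$(2\pi)^{-n}\int\check g(\xi)\,e^{-s^2\|\xi\|^2/2}e^{-i\xi\cdot x}d\xi,\qquad\check g(\xi)=\int g(y)e^{i\xi\cdot y}dy.$$
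By Proposition 3, the frequencies outside $\mathcal U$ contribute at most $CR^ne^{-R}s^{-n}$. This is at most $CN^{-4}$ if $C_0$ is large.

The set $\mathcal U$ has volume at most $CN^n$, and $|\check g|\le1$. Split $\mathcal U$ among its cubes, with centers $\xi_l$. For $\xi$ in the $l$-th cube and $\|x\|_\infty\le1/(2R)$, we have $|(\xi-\xi_l)\cdot x|\le C$. The Taylor polynomial of degree $\lceil\log N\rceil$ therefore approximates $e^{-i(\xi-\xi_l)\cdot x}$ to within $CN^{-n-4}$. So, on this small cube, $g$ is within $CN^{-4}$ of the span of
$$x^\alpha e^{-i\xi_l\cdot x},\qquad|\alpha|\le\lceil\log N\rceil.$$

Finally, $b_1$ is even, unimodal and supported in $[-J,J]$, and it has mass at most $1/2$ on $[-\frac1{2R},\frac1{2R}]$. Hence $b\ge(4J)^{-n}$ on the small cube. Divide by $b$, take real parts and undo the dilation. ∎

## 5 Nearly optimal augmented sample sets

We cover $\Omega$ by small boxes and apply Proposition 1 in each, with the local dimension in place of $N$.

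**Theorem 3** (Upper bound)**.** *Let $2N+2\le m\le N^n$. For every set $\mathcal X$ of $N$ samples there is $Y\subset\Omega$, with $|Y|\le m$, such that $\gamma(\mathcal X,Y)\le CT(\log N)^{n+1}$.*

*Proof.* Applying Proposition 1 to the span of $V(\mathcal X)$ and the constants gives $2N+2$ points with
$$\gamma(\mathcal X,Y)\le116\sqrt{N+1}.\tag{11}$$
We may thus assume that $N$ is large. Let $R$ be an integer with $C_0\log(2N)\le R\le N$, where $C_0$ and $c_0$ come from Theorem 2 with $B=4\epsilon^2$. Put $r=c_0/R$.

Normalize $h\in V(\mathcal X)$ by $\Delta(h;\Omega)=1$. By Lemma 2(ii), $\Delta(h;\Omega')\ge1/2$ on the cube $\Omega'=[-1+cN^{-2},1-cN^{-2}]^n$.

The intervals with centers $t=\pm(1-(1-r)^l)$ and half-lengths $r(1-|t|)$, for $0\le l\le CR\log N$, cover a side of $\Omega'$. Their products give at most $C(R\log N)^n$ boxes that cover $\Omega'$. A box $P$ with center $y$ is the image of $[-r,r]^n$ under
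$$\Phi(x)=y+\operatorname{diag}(1-|y_1|,\dots,1-|y_n|)\,x.$$
This map sends $\Omega$ into itself, and composing with it does not enlarge the exponents of an exponential sum.

Fix $j\le n$. The space $V(\mathcal X)$ is finite-dimensional, and $\Delta(\cdot;\Omega)$ is a norm on it. So there is $s\in(0,1)$ such that $(h(x+s\mathbf e_j)-h(x))/s$ is within $N^{-4}$ of $\partial_jh$ on $\Omega$, for all normalized $h$. By Lemma 2(ii), this quotient is at most $CN^2$ in modulus. It equals $e^{-\epsilon^2\|x\|^2}$ times an exponential sum with at most $2N$ exponents, which lie in $[-B,B]^n$ and do not depend on $h$.

Apply Theorem 2 after composing with $\Phi$. It follows that, on $P$, the derivative $\partial_jh$ is within $CN^{-2}$ of a fixed space of dimension at most $C(N/R)(\log N)^n$. Now use
$$h(x)=h(y)+\int_0^1(x-y)\cdot\nabla h(y+t(x-y))\,dt.$$
On $P$, every normalized $h$ is within $CN^{-2}$ of a fixed space $W_P$ that contains the constants and satisfies
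$$\dim W_P\le D:=C\,\frac NR(\log N)^n.$$

Let $Y$ be the union of the sets that Proposition 1 gives for the spaces $W_P$. Then
$$|Y|\le C_1NR^{n-1}(\log N)^{2n},$$
where we take $C_1\ge1$. Fix $y_0\in Y$. On each box,
$$|h-h(y_0)|\le58\sqrt D\,\big(\Delta(h;Y)+CN^{-2}\big)+CN^{-2}.$$
Consequently $\frac12\le116\sqrt D\,\Delta(h;Y)+C\sqrt D\,N^{-2}$. For large $N$ the last term is at most $1/4$, so $\gamma(\mathcal X,Y)\le C\sqrt D$.

It remains to choose
$$R=\Big\lfloor\Big(\frac m{C_1N(\log N)^{2n}}\Big)^{\frac1{n-1}}\Big\rfloor\le N.$$
If $R\ge C_0\log(2N)$, then $|Y|\le m$ and
$$\sqrt D\le CT(\log N)^{\frac n{n-1}+\frac n2}\le CT(\log N)^{n+1}.$$
Otherwise $m\le CN(\log N)^{3n-1}$. Then $\sqrt N=T(m/N)^{1/(2n-2)}\le CT(\log N)^{5/2}$, and (11) suffices. ∎

Theorems 1 and 3 prove (1). In particular, for fixed $0<\alpha\le1/2$, a rescaling error of $N^{\alpha+o(1)}$ is attained with $N^{\,n-2(n-1)\alpha+o(1)}$ points, and no smaller exponent suffices. For a constant error, the logarithms disappear.

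**Theorem 4** (Constant error)**.** *Fix $\gamma_0>1$. As $N\to\infty$, the smallest $m$ with $\gamma(N,m)\le\gamma_0$ is $\Theta(N^n)$, with constants depending on $n$, $\epsilon$ and $\gamma_0$. The upper bound is attained by a grid that does not depend on $\mathcal X$.*

*Proof.* Suppose that $\gamma(N,m)\le\gamma_0$ and $m\le N^n$. Apply Theorem 1 with $\max(m,N)$ points. It bounds $T$ in terms of $\gamma_0$, so $m\ge c(\gamma_0)N^n$ for large $N$.

Conversely, take the Chebyshev grid $Y=\{\cos(\pi l/M):0\le l\le M\}^n$, as in [7]. Lemma 2(ii) gives $\Delta(h;Y)\ge(1-CN/M)\Delta(h;\Omega)$. Choose $M=\lceil CN\gamma_0/(\gamma_0-1)\rceil$. ∎

Part of the analysis carries over to the inverse quadratic RBF. The proof is in Appendix A.

**Proposition 4.** *Let $\varphi(t)=1/(1+t^2)$ and $\bar\epsilon>0$.*

(i) *The grid bound of Theorem 4 holds for all $\epsilon\le\bar\epsilon$, with constants depending on $n$, $\bar\epsilon$ and $\gamma_0$.*

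(ii) *Theorem 1 holds, with $c$ depending only on $n$, whenever $\epsilon$ is small enough in terms of $n$ and $N$.*

*Hence $\Theta(N^n)$ points are necessary and sufficient to guarantee a fixed error $\gamma_0>1$ for all $\epsilon\in(0,\bar\epsilon]$.*

**Remark 3.** The lower bounds concern auxiliary points chosen independently of $\beta$, as in [2, 3]. If $\beta$ may be used, a minimizer and a maximizer of $h$ give an exact rescaling. This costs two global optimization problems, which is an overhead that the augmented sample set was introduced to avoid.

## 6 Conclusions

We have determined, up to logarithmic factors, the worst-case accuracy of min-max rescaling for Gaussian surrogates with a fixed shape parameter in a fixed dimension $n\ge2$. The error decreases like $(N^n/m)^{1/(2n-2)}$, from about $\sqrt N$ with a linear number of auxiliary points to a constant with order $N^n$ points. No choice of points improves this exponent. For a constant error, a Chebyshev grid is optimal in order, even when compared with sets adapted to the samples.

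Several questions remain open. We have not closed the logarithmic gap in (1), nor studied the cost of computing the sets in Theorem 3. We also do not know the trade-off for the inverse quadratic RBF with a fixed shape parameter, or for the smaller family of surrogates returned by the fitting problem with a fixed $\lambda>0$.

## References

[1] A. Bemporad, D. Piga. Global optimization based on active preference learning with radial basis functions. *Machine Learning* 110, 2021.

[2] R. G. Regis, C. A. Shoemaker. A stochastic radial basis function method for the global optimization of expensive functions. *INFORMS J. Comput.* 19, 2007.

[3] D. Previtali, M. Mazzoleni, A. Ferramosca, F. Previdi. GLISp-r: a preference-based optimization algorithm with convergence guarantees. arXiv:2202.01125.

[4] F. Dai, E. Kosov, V. Temlyakov. A survey of sampling discretization of integral and uniform norms. arXiv:2603.02459.

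[5] B. Kashin, S. Konyagin, V. Temlyakov. Sampling discretization of the uniform norm. arXiv:2104.01229.

[6] D. Krieg, K. Pozharska, M. Ullrich, T. Ullrich. Sampling projections in the uniform norm. arXiv:2401.02220.

[7] H. Ehlich, K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* 86, 1964.

[8] F. Dai, A. Prymak. Sampling discretization of the uniform norm for hyperbolic-cross trigonometric polynomials. arXiv:2610.07679.

[9] J. Bourgain, J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.* 64, 1988.

[10] P. Leopardi. Diameter bounds for equal area partitions of the unit sphere. *Electron. Trans. Numer. Anal.* 35, 2009.

[11] R. Tijdeman. On the number of zeros of general exponential polynomials. *Indag. Math.* 33, 1971.

[12] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[13] C. A. Berenstein, R. Gay, A. Vidras, A. Yger. *Residue Currents and Bezout Identities*. Birkhäuser, 1993.

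[14] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[15] T. A. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43, 2002.

## Appendix A: Additional proofs

**Proof of Lemma 2.** It suffices to work on chords of $\Omega$ parallel to the axes. For a function $g$ of one variable, put $S_g(y)=\max_{t\in\mathbb R}|g(\cos(t+iy))|$. If $g$ is holomorphic on the corresponding filled ellipse, then $\log S_g$ is convex by the three-lines theorem. We use the following consequence, for fixed $y_0>0$:
$$S_g(0)\le K,\quad S_g(y_0)\le e^{CN}K\qquad\Longrightarrow\qquad\Big|\frac d{dt}g(\cos t)\Big|\le C'NK.\tag{12}$$
Indeed, convexity gives $S_g(y_0/N)\le e^CK$, and Cauchy's estimate applies.

Let $u$ be a univariate sum of $N$ exponentials with exponents $a_j\in[-B,B]$. We may assume $B\ge1$. Put $\rho=2BN$ and $u_k=|u^{(k)}(0)|/\rho^k$. The equation $\prod_j(\frac d{dt}-a_j)u=0$ gives
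$$u_{k+N}\le\big((1+B/\rho)^N-1\big)\max_{k\le l<k+N}u_l\le\max_{k\le l<k+N}u_l.$$
For $l<N$, Cauchy's estimate gives $u_l\le\max_{|z|\le1}|u|$. The same bound then holds for all $l$, so $|u(z)|\le e^{\rho|z|}\max_{|z'|\le1}|u(z')|$.

Since $\sinh1>1$ and $\cosh2<4$, we get $S_u(2)\le e^{4\rho}S_u(1)$. Together with $S_u(1)^2\le S_u(0)S_u(2)$, this yields
$$S_u(1)\le e^{CN}S_u(0).\tag{13}$$
Part (i) now follows from (12).

For (ii), let $g$ be the restriction of $h$ to a chord, and let $\Delta=\Delta(h;\Omega)$. Multiplying by $e^{-\epsilon^2t^2}$ only changes the constant in (13). So (13) holds for the difference quotients of $g$, which involve at most $2N$ exponents, and in the limit it holds for $g'$.

By (12), $|g'(\cos t)|\ge\frac12\|g'\|_{[-1,1]}$ on a subinterval of $[0,\pi]$ of length $c/N$. Its image under the cosine has length at least $c/N^2$, and $g'$ has constant sign there. Hence $\|g'\|_{[-1,1]}\le CN^2\Delta$. Integrating $g'$ now gives $S_{g-g(0)}(1)\le e^{CN}\Delta$. Apply (12) to $g-g(0)$, with $K=\Delta$. ∎

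**Proof of Proposition 4.** (i) On a chord, $g-g(0)$ is rational and bounded at infinity. It has at most $2N$ poles, each with imaginary part at least $1/\bar\epsilon$ in modulus. After substituting $(w+1/w)/2$ for the variable, its poles $w_l$ outside the unit disc satisfy $|w_l|\ge\varrho$, where $\varrho>1$ depends only on $\bar\epsilon$.

Multiply by $\prod_l(w-w_l)/(1-\bar w_lw)$ and apply the maximum principle outside the disc. Each factor is at least $c$ in modulus on $|w|=\sqrt\varrho$. Thus $S_{g-g(0)}(\frac12\log\varrho)\le e^{CN}\Delta(h;\Omega)$. By (12), the Lipschitz bound in Lemma 2(ii) holds, and the grid argument is unchanged.

(ii) We use a flat limit, in the sense of [15]. Follow the proof of Theorem 1 with $q=\lfloor N/(2k)\rfloor$ and $2q$ samples $t_j\theta_l$ on each line, where $t_j=j/(2q)$. With Taylor polynomials in place of interpolation, (5) holds with $B=0$. So (6) holds with $u=\sum_lp_l(\theta_l\cdot x)$, where the $p_l$ are real polynomials of degree less than $q$, bounded uniformly in $x_0$. It suffices to show that, as $\epsilon\to0$, each such $p(\theta\cdot x)$ is approximated on $\Omega$ by expansions centered at the $t_j\theta$, uniformly over bounded sets of polynomials $p$.

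Put $z=\theta\cdot x$, $\ \nu=\sqrt{1+\epsilon^2(\|x\|^2-z^2)}$ and $w=\epsilon z+i\nu$. For real $\beta_j$,
$$\sum_j\frac{\beta_j}{1+\epsilon^2\|x-t_j\theta\|^2}=\frac{\operatorname{Im}F(w)}\nu,\qquad F(w)=\sum_{j=1}^{2q}\frac{\beta_j}{\epsilon t_j-w}.$$
The numerator of $F$ is an arbitrary real polynomial of degree less than $2q$. By Hermite interpolation at $\pm i$, we can choose it so that $F(w)-i\,p((w-i)/\epsilon)$ vanishes to order $q$ at $w=i$. Its coefficients are then $O(\epsilon^{1-q})$, so this difference is $O(\epsilon^{1-q}|w-i|^q)$ near $i$.

For $x\in\Omega$ we have $w=i+\epsilon z+O(\epsilon^2)$ and $\nu=1+O(\epsilon^2)$. The expansion therefore equals $p(z)+O(\epsilon)$, as required. ∎
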